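# Cost Complexity of Proactive Learning for Every Noise Profile via Probation Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Carbonell reduce proactive learning with $n$ noisy, non-persistent oracles to realizable active learning with $N$ label requests. They give two sequential tests, neither of which dominates the other. We determine how far their cost bounds can be improved for every *noise profile*, that is, every sorted list of lower bounds on the oracles' rates (squared bias per unit cost).

We introduce learners that try the oracles in random order according to a *probation schedule*. Our main result is that these learners are complete up to a universal constant: for any learner and budget, one schedule of comparable cost handles every profile that the learner handles. This yields an explicit formula for the optimal cost of each profile. It also shows that, given a target budget, not knowing the profile costs a factor $\Theta(\ln(e+n/\Lambda))$, where $\Lambda=N\ln(N/\delta)$.

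We assume that $N$ is known and that the failure probability $\delta$ is at most $1/8$. The upper bounds hold for all classes, all costs and example-dependent bounded noise. The lower bounds hold against all learners for the class of all labelings of $N$ points. They concern profiles whose top rate times the largest cost is at most $1/4$; for equal costs, this means noise bounds of at least $1/4$.

**Keywords:** Proactive Learning, Lower Bounds, Sequential Testing

## 1 Introduction

### 1.1 Is There a Best Proactive Learner?

A proactive learner buys labels from oracles whose costs are known and whose reliabilities are not. [Yang & Carbonell, 2009] run a realizable active learner and answer each of its requests by a sequential test that spends equally on all oracles. Their threaded test waits for one oracle to be convincing, and does well when one oracle stands out. Their central pool test merges all answers, and does well when the oracles are alike. They observe that neither test is optimal, and propose running both.

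This raises two questions. What is the least possible cost for a given population of oracles? Can one learner attain it for all populations? A bound in terms of the best oracle alone answers neither, since the other oracles make a useful one easier to find.

We answer both with one theorem. A *schedule* lists how much to pay for each vote from the first, second, third oracle tried, and so on. We show that, under the restrictions in the abstract, every learner is dominated by a schedule, up to a constant factor and on all profiles simultaneously. The optimal cost of any family of profiles is therefore the value of a deterministic counting problem.

Write $\ell=\ln(1/\delta)$. For a single profile $r_1\ge\dots\ge r_n$, this value is, up to universal constants,

$$
\Gamma(r)=\min_{k:\,r_k>0}\left[\frac{\Lambda}{r_k}+\frac{n\min\{1,\ell/k\}}{r_k}+\frac{n\ell}{r_1+\dots+r_k}\right].\tag{1}
$$

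The three terms pay for labeling with one of the best $k$ oracles, for finding one of them, and for insurance against rejecting all of them by bad luck. The aggregated bound of Yang and Carbonell can exceed $\Gamma(r)$ by a factor of order $\sqrt n$ for one label, and of order $n$ for many labels. For all profiles with $\Gamma(r)\le B$ together, and $B$ large enough, the optimal cost is $\Theta(B\ln(e+n/\Lambda))$. So one learner is optimal for all of them, up to constants, exactly when $n=O(\Lambda)$.

Removing noise by repeated queries goes back at least to [Kääriäinen, 2006] in active learning. The $N\log N$ cost of recovering $N$ noisy bits is due to [Feige et al., 1994]. For crowd workers who cannot be identified and reused, [Karger et al., 2014] show that the mean squared bias governs the minimax cost. We will see that the corresponding guess $n\ell/\sum_k r_k$ is not attainable profile by profile.

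The closest results concern bandits. [Kaufmann et al., 2018] test whether some mean crosses a threshold, with asymptotic optimality as $\delta\to0$. [Sandoval et al., 2026] give sequential tests that compete with the best arm, and [Bharti et al., 2026] balance sparse and dense tests. Lower bounds for adaptive sampling with a known signal size appear in [Castro, 2014] and [Lee & Valiant, 2021]. For finding one of many good arms with unknown parameters, [Jamieson et al., 2016], [Katz-Samuels & Jamieson, 2020], [de Heide et al., 2021] and [Zhao et al., 2023] give bounds that match up to logarithmic factors on the instances they study. The instance-wise complexity of finding the unique best arm is the subject of [Aronow et al., 2026].

Our learner need not identify any oracle. A lower bound must therefore also rule out every way of pooling weak answers, and ours does so for arbitrary profiles and confidence levels without logarithmic loss.

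Our upper bound uses two familiar ideas. One is to abandon a coin once it looks bad, as in [Grossman & Moshkovitz, 2016]. The other is to divide effort among geometric scales, as in [Luby et al., 1993] and the bandit papers above.

Section 2 defines profiles and schedules. Section 3 turns a schedule into a learner, and Section 4 turns a learner into a schedule. Section 5 derives the consequences, and Section 6 lists open questions.

## 2 Formal Definition of Profiles and Schedules

Oracle $j\in\{1,\dots,n\}$ has a known cost $c_j>0$. Asked about $\mathbf x$, it returns the target label $f^*(\mathbf x)\in\{\pm1\}$ with probability $(1+\beta_j(\mathbf x))/2$, independently of the past, where $\beta_j(\mathbf x)\in[0,1]$. Its *bias* is $\beta_j=\inf_{\mathbf x}\beta_j(\mathbf x)$, which is $1-2\alpha_j$ for the noise bound $\alpha_j$ of Yang and Carbonell. Its *rate* is $\beta_j^2/c_j$. We call the $n$ oracles a *panel*.

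Fix $\delta\le1/8$. We are given a realizable active learner **A** that makes at most $N$ label requests and, given correct labels, has error at most $\epsilon$ with probability $1-\delta/2$. Throughout,

$$\ell=\ln(1/\delta)>2,\qquad \Lambda=N\ln(N/\delta)\ge\ell .$$

All implicit constants are universal.

A *profile* is a list $r_1\ge\dots\ge r_n\ge0$ with $r_1>0$. A panel *meets* $r$ if its $k$th largest rate is at least $r_k$ for every $k$. A learner *solves $r$ at cost $B$* if, for every target and every panel meeting $r$, with probability at least $1-\delta$ it spends at most $B$ and outputs a classifier with error at most $\epsilon$.

A profile is *admissible* if $r_1\max_j c_j\le1/4$. Then any oracle can hold any of the rates with bias at most $1/2$, so the costs do not reveal which oracles are good.

The *$N$-point problem* has the uniform distribution on $N$ points, all $2^N$ labelings as targets, and $\epsilon<1/N$. Its realizable label complexity is $N$. It is the appropriate hard case for bounds that depend on the class only through $N$.

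A *schedule* is an infinite sequence $t_1\ge t_2\ge\dots\ge0$ whose *price*

$$
\|t\|=\Lambda t_1+\sum_{m=1}^n t_m+\sup_{m\ge1}m\,t_m\tag{2}
$$

is finite. It *covers* $r$ if

$$
P(t,r):=\#\{(m,k):t_mr_k\ge1\}\ \ge\ n\ell.\tag{3}
$$

To *merge* schedules, sort their positive entries into one sequence, padded with zeros if necessary. Merging adds the pair counts $P$. The price is subadditive under merging, since $\sup_m mt_m=\sup_{\tau>0}\tau\,\#\{m:t_m\ge\tau\}$.

## 3 Probation based Proactive Learner

Given a schedule $t$, set

$$
\tau_m=t_m+\frac{\|t\|}{n+\Lambda}\quad(m\le n),\qquad h=1+\frac\Lambda n,\qquad L=\lceil\log_2(8N/\delta)\rceil .
$$

The following routine answers the requests of **A**. An oracle stays in use until it disagrees with itself too often. Evidence about the current label is kept when the oracle is replaced.

```
SequentialTest4(x)   (denoted as ST4)
Kept between calls: a uniformly random ordering of the oracles,
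    a position m (initially 1), and counters ρ, σ (initially 0)
Initialize U[+1] = U[-1] = S = 0
do   (one round)
    Let j be the oracle in position m;  ρ ← ρ + 1
    Take two votes, each the majority of ⌊13 τ_m / c_j⌋ fresh answers
        of oracle j on x (ties and empty votes decided by a fair coin)
    if both votes equal y,  U[y] ← U[y] + 1
    else (a split)  S ← S + 1 and σ ← σ + 1
    if σ ≥ h + ρ/6,  dismiss j:  m ← m + 1 and ρ, σ ← 0
    if m > n, abort
while max(U[+1], U[-1]) < S + L
output the y with U[y] = S + L
```

We stop **A** if it requests more than $N$ labels, and denote the resulting learner by pProAL$(t)$.

**Theorem 1.** *For any costs and any schedule $t$, pProAL$(t)$ never spends more than $1144\|t\|$. It solves, at that cost, every profile with $P(t,r)\ge2n\ell$. Hence, after merging $t$ with itself, one learner solves every profile covered by $t$ at cost $2288\|t\|$.*

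*Proof.* We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $y$ with probability at most $1/y$.

We start with the correctness of the labels. Given the past, the two votes of a round are independent, and each is wrong with the same probability $q\le1/2$. If $y$ is the wrong label, the round multiplies $2^{U[y]-S}$ by a factor with mean $1+q^2-q(1-q)\le1$. So a call returns the wrong label with probability at most $2^{-L}$. Some call does so with probability at most $\delta/8$.

Next we bound the cost. Let $T_m$ and $S_m$ count the rounds and the splits in positions $1,\dots,m$, over all calls. Within a call, both entries of $U$ are always at most $S+L$. Hence

$$T_m\le3S_m+2NL.$$

The dismissal rule gives $S_m\le m(h+1)+T_m/6$. Since $L\le4\ln(N/\delta)$, it follows that

$$
T_m\le6m(h+1)+4NL\le12m+22\Lambda.\tag{4}
$$

A round in position $m$ costs at most $26\tau_m$. Put $T_0=\tau_{n+1}=0$. Summing by parts, the total cost is at most

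$$
26\sum_{m=1}^n(\tau_m-\tau_{m+1})T_m\le26\Big(12\sum_{m=1}^n\tau_m+22\Lambda\tau_1\Big)\le1144\|t\|.
$$

It remains to bound the probability of aborting. Name the oracles so that oracle $k$ has rate at least $r_k$. Suppose it occupies a position $m$ with $\tau_mr_k\ge1$. Then $\tau_m/c_k\ge1$, so each vote uses at least $12\tau_m/c_k$ answers. By Hoeffding's inequality, on any example a split has probability at most

$$2e^{-6\tau_mr_k}\le e^{-\nu},\qquad \nu:=5\tau_mr_k\ge5.$$

Since $2e^{-\nu/6}<1$, the process $e^{\nu(\sigma-\rho/6)}$ is a supermartingale. Conditionally on the ordering and the past, this oracle is therefore dismissed with probability at most $e^{-\nu h}$.

Let $d_k=\#\{m:t_mr_k\ge1\}$. Then $\sum_kd_k=P(t,r)$ and $d_k\le\|t\|r_k$. Note also that $h\tau_m\ge\|t\|/n$. There are two cases:

- If $d_k\ge n$, the dismissal probability is at most $e^{-5d_k/n}$ in every position.
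- If $d_k<n$, it is at most $e^{-5}$ in positions $1,\dots,d_k$.

To average the product of the second kind of bounds over orderings, mark each oracle with $d_k<n$ independently with probability $1-e^{-5}$. The average equals the probability that no marked oracle $k$ lands in positions $1,\dots,d_k$.

Reveal the positions of the marked oracles in order of decreasing $d_k$. As long as none has landed in its range, the whole range of the next one is free, so it lands there with probability at least $d_k/n$. The average is thus at most $\prod_{d_k<n}(1-(1-e^{-5})d_k/n)$. Combining the two cases,

$$
\mathbb P(\text{abort})\le e^{-0.99P(t,r)/n}\le\delta^{1.98}\le\delta/4.
$$

Adding the failure probability $\delta/2$ of **A** completes the proof. □

## 4 Every Proactive Learner is Dominated by a Schedule

The learner in the next theorem is arbitrary. It may know the profile, pool answers in any way, and return to earlier points and oracles. It need not be a reduction.

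**Theorem 2.** *There is a universal constant $C$ with the following property. Take any costs, any learner for the $N$-point problem, and any $B>0$. There is a schedule of price at most $CB$ that covers every admissible profile the learner solves at cost $B$.*

We watch the learner on a panel that is slightly too weak, and record how many oracles it examines at each depth. These counts give the schedule. If the schedule is far from covering a profile, we can plant that profile in the weak panel without the learner noticing.

*Proof.* Stop the learner before it exceeds its budget, and let it output an arbitrary labeling in that case.

We may assume $\ell\ge240$. Indeed, the majority output of $720$ independent runs costs at most $720B$ and fails with probability at most $(4\delta)^{360}\le\delta^{120}$. A schedule obtained for confidence $\delta^{120}$ also serves for $\delta$, with no larger price.

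Put $\gamma_j=c_j/B$, so that the $\gamma_j$ of all queries made sum to at most $1$. Say that oracle $j$ has *strength* $v$ if $\beta_j(\mathbf x)=\sqrt{v\gamma_j}$ for all $\mathbf x$. Its rate is then $v/B$. Define

$$
\bar v=\frac{B}{4\max_jc_j},\qquad w=\min\{\Lambda/240,\ \bar v\}.
$$

Strengths up to $\bar v$ give biases at most $1/2$. The *base panel* gives every oracle strength $w$, and hence bias $a_j=\sqrt{w\gamma_j}$. Transcripts include the learner's internal randomness.

**Step 1: the base panel causes failures.** Draw the target $\theta\in\{\pm1\}^N$ uniformly. Given the transcript, its coordinates are independent. The log-odds $\lambda_x$ of coordinate $x$ is the sum of $y\ln\frac{1+a_j}{1-a_j}$ over the queries to $x$, where $y$ is the answer and $j$ the oracle.

Let $\bar\lambda=\frac1N\sum_x|\lambda_x|$. The conditional probability of success is at most

$$
\prod_x(1+e^{-|\lambda_x|})^{-1}\le(1+Ne^{-\bar\lambda})^{-1}.
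$$

Given $\theta$, the process $e^{-\theta_x\lambda_x}$ is a martingale with mean $1$. Also $|\lambda_x|\le\theta_x\lambda_x+2e^{-\theta_x\lambda_x}$. Since $a\ln\frac{1+a}{1-a}\le3a^2$ for $a\le1/2$, we have $\mathbb E\sum_x\theta_x\lambda_x\le3w$. Hence $\mathbb E\bar\lambda\le3w/N+2$.

By Markov's inequality, with probability at least $1/2$,

$$\bar\lambda\le6w/N+4\le\ln N+\ell/40+4.$$

So the failure probability is at least $e^{-5-\ell/40}\ge e^{-\ell/20}$.

Fix from now on a target $\theta$ for which this lower bound holds. Let $\mathbb P_0$ be the law of the transcript under the base panel, and let $F$ be the event that the output is not $\theta$. Set

$$\kappa=-\ln\mathbb P_0(F)\le\ell/20,\qquad Q=\mathbb P_0(\cdot\mid F).$$

By Jensen's inequality, every random variable $G$ satisfies

$$
\mathbb E_QG\le\kappa+\ln\mathbb E_0e^G.\tag{5}
$$

If $w=\bar v$, the base panel meets every admissible profile. None is then solved, and the zero schedule suffices. So assume $w=\Lambda/240\ge\ell/240\ge1$.

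**Step 2: few oracles are examined deeply.** Let $\eta=10^{-5}$ and $u_0=\min\{\eta n,\bar v\}$. The *levels* are those numbers $u_i=2^{-i}u_0$, $i\ge0$, that exceed $w$. There may be none.

For each query, let $z$ be the answer times the true label. For $u\in[w,\bar v]$ and $b=\sqrt{u\gamma_j}$, the likelihood ratio of strength $u$ against strength $w$ at oracle $j$ is the following product over the queries to $j$:

$$
M_j(u)=\prod\frac{1+bz}{1+a_jz}=\prod(1+\xi),\qquad \xi=\frac{(b-a_j)(z-a_j)}{1-a_j^2}.\tag{6}
$$

Under $\mathbb P_0$, each $\xi$ has conditional mean zero, and $|\xi|\le b\le1/2$.

Say that $j$ is *exposed at level $i$* if $M_j(u_i)$ ever reaches $2$. Let $D_i$ be the $Q$-expected number of oracles exposed at level $i$. We claim that

$$
\sum_iD_i/u_i\le145.\tag{7}
$$

Let $X_j=\sqrt{\gamma_j}\sum(z-a_j)$, summed over the queries to $j$. By (6), $\ln M_j(u)\le\sqrt u\,|X_j|$. Freeze $X_j$ once $|X_j|\ge w^{-1/2}$, and let $H_j$ be the running maximum of $|X_j|$. Exposure at level $i$ forces $H_j\ge(\ln2)/\sqrt{u_i}$. Since the levels are geometric,

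$$
\sum_{i:\ j\text{ exposed at }i}\frac1{u_i}\le\frac{2H_j^2}{\ln^22}\le5H_j^2.
$$

We now use a pathwise form of Doob's inequality [Burkholder, 1991; Acciaio et al., 2013], which we derive for completeness. Drop the index $j$, and put $\Phi=H^2-2H|X|$. After a step $\Delta$, the new value of $\Phi$ is at most $H^2-2H|X+\Delta|$. So $\Phi$ increases by at most $-2H\operatorname{sgn}(X)\Delta$. Moreover, $H^2\le2\Phi+4X^2$. Summing over the steps, the final value of $H$ satisfies

$$
H^2\le4\sum\Delta^2+\sum\big(8X-4H\operatorname{sgn}X\big)\Delta,
$$

where $X$ and $H$ inside the sum are taken before the step.

Now sum over the oracles. Since $|\Delta|\le\frac32\sqrt{\gamma_j}$, we get $\sum_jH_j^2\le9+Z$, where $Z$ is a $\mathbb P_0$-martingale. Before freezing, the coefficient of $\Delta$ has absolute value at most $4w^{-1/2}$. A query to $j$ therefore changes $Z$ by an amount whose conditional range is at most $8\sqrt{\gamma_j/w}$.

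Hoeffding's lemma gives $\mathbb E_0e^{wZ}\le e^{8w}$. By (5), $\mathbb E_QZ\le8+\kappa/w\le20$. This proves (7).

**Step 3: planting better oracles.** Let $s_j$ be the fraction of $B$ paid to oracle $j$. Renumber the oracles so that $\mathbb E_Qs_j$ is nondecreasing in $j$.

Take any $v_1\ge\dots\ge v_q$ in $[w,\bar v]$ with $0\le q\le n$, and any $p_i\ge0$ with $\sum_ip_i\le1/4$. Form a random panel as follows. Oracle $j\le q$ gets strength $v_j$. Every other oracle independently gets strength $u_i$ with probability $p_i$, and strength $w$ with the remaining probability. Let $\mathbb P_1$ be the resulting law of the transcript. We claim that

$$
-\ln\mathbb P_1(F)\le\frac\ell{10}+\frac2n\sum_{k\le q}v_k+32\Big(\sum_ip_i\sqrt{u_i}\Big)^2+6\sum_ip_iD_i.\tag{8}
$$

The likelihood ratio of $\mathbb P_1$ against $\mathbb P_0$ is $W=\prod_jW_j$, where

$$
W_j=M_j(v_j)\quad(j\le q),\qquad W_j=1+\sum_ip_i\big(M_j(u_i)-1\big)\quad(j>q).
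$$

For $j\le q$, let $Y_j=W_j$. For $j>q$, define $Y_j$ like $W_j$, but freeze each $M_j(u_i)$ when it first reaches $2$. A frozen value is at most $3$, and both $W_j$ and $Y_j$ are at least $1/2$. Thus, for $j>q$,

$$
\ln Y_j-\ln W_j\le\frac{Y_j-W_j}{W_j}\le6\sum_ip_i\mathbf 1\{j\text{ exposed at }i\}.
$$

With $Y=\prod_jY_j$, this gives

$$\mathbb E_Q\ln W\ge\mathbb E_Q\ln Y-6\sum_ip_iD_i.$$

A query to $j$ multiplies $Y$ by $1+\zeta$, where $\zeta$ has conditional mean zero under $\mathbb P_0$. For $j\le q$ we have $|\zeta|\le\sqrt{v_j\gamma_j}$. For $j>q$, unfrozen terms are below $2$ and $Y_j\ge1/2$, so $|\zeta|\le4\sum_ip_i\sqrt{u_i\gamma_j}$. In both cases $|\zeta|\le1/2$ and $\zeta^2\le\gamma_j\phi_j$, where

$$
\phi_j=v_j\quad(j\le q),\qquad\phi_j=16\Big(\sum_ip_i\sqrt{u_i}\Big)^2\quad(j>q).
$$

Since $1/(1+\zeta)\le1-\zeta+2\zeta^2$, the process $Y^{-1}\exp(-2\sum_j\phi_js_j)$ is a $\mathbb P_0$-supermartingale. By (5),

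$$
-\mathbb E_Q\ln Y\le\kappa+2\sum_j\phi_j\mathbb E_Qs_j.
$$

The sequences $(v_1,\dots,v_q,0,\dots,0)$ and $(\mathbb E_Qs_j)$ are oppositely ordered, and $\sum_js_j\le1$. Chebyshev's sum inequality therefore gives $\sum_{j\le q}v_j\mathbb E_Qs_j\le\frac1n\sum_{j\le q}v_j$. Finally,

$$\mathbb P_1(F)=e^{-\kappa}\mathbb E_QW\ge\exp(-\kappa+\mathbb E_Q\ln W).$$

Together with $2\kappa\le\ell/10$, these bounds prove (8).

**Step 4: the schedule.** Put $v^*=\max\{\eta n,w\}$. Let $t$ be the merge of:

1. the sequence $B/\max\{m,v^*\}$, for $m=1,2,\dots$;
2. $\lceil D_i+\sqrt{u_iw}\,\rceil$ copies of $2B/u_i$, for each level $i$.

The first part has price at most $(241+1/\eta)B$. In the second part, every entry is at most $2B/w=480B/\Lambda$. By (7) and $\sqrt{u_iw}\ge1$, its entries sum to at most

$$
2B\sum_i\Big(D_i/u_i+2\sqrt{w/u_i}\Big)\le304B.
$$

This sum also bounds the last term of (2) for that part. Hence $\|t\|=O(B)$. The schedule does not depend on any profile.

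**Step 5: the schedule nearly covers every solved profile.** Let $r$ be admissible and solved at cost $B$. Suppose for contradiction that $P(t,r)<\eta n\ell$. Write $v_k=Br_k\le\bar v$.

Call $v_k$ *strong* if $v_k>v^*$, and let $q$ be the number of strong entries. A strong entry forms $\lfloor v_k\rfloor\ge v_k/2$ pairs with the first part of $t$.

Call $v_k$ *medium* if $w<v_k\le v^*$. In that case $v^*=\eta n$ and $v_k\le u_0$, so $u_i/2<v_k\le u_i$ for some level $i$. The entry forms a pair with every copy of $2B/u_i$. Let $k_i$ count the medium entries at level $i$. Our supposition gives

$$
\sum_{k\le q}v_k\le2\eta n\ell,\qquad\sum_ik_iD_i\le\eta n\ell,\qquad\sum_ik_i\sqrt{u_iw}\le\eta n\ell.\tag{9}
$$

If there are no medium entries, apply Step 3 to the strong entries with all $p_i=0$. The panel meets $r$, yet (8) gives $\mathbb P_1(F)\ge e^{-\ell/5}>\delta$. This is a contradiction.

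Otherwise $w<\eta n$, so $\ell\le240w\le240\eta n$. By (9), $q\le2\ell\le n/2$ and $\sum_ik_i\le\eta n\ell/w\le240\eta n$. Apply Step 3 to the strong entries with

$$
p_i=\frac{8k_i+4\ell\,\mathbf 1\{i=0\}}n .
$$

From (7), (9) and $u_0\le\eta n$ we obtain

$$
\sum_ip_i\le2880\eta<\tfrac14,\qquad\sum_ip_i\sqrt{u_i}\le\frac{12\eta\ell}{\sqrt w},\qquad\sum_ip_iD_i\le588\eta\ell.
$$

Using $\ell/w\le240$ in (8),

$$
-\ln\mathbb P_1(F)\le\big(0.1+4\eta+32\cdot144\cdot240\,\eta^2+3528\eta\big)\ell\le\ell/5.\tag{10}
$$

On the other hand, the random panel is likely to meet $r$. The strong entries are placed exactly, and every oracle has strength at least $w$. So it suffices that, for each $i$ with $k_i\ge1$, at least $K_i=k_0+\dots+k_i$ of the randomly assigned oracles have strength at least $u_i$.

The number of such oracles is binomial, with mean $\mu\ge4K_i+2\ell$ because $n-q\ge n/2$. By the Chernoff bound, it is below $K_i$ with probability at most

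$$e^{K_i-(1-1/e)\mu}\le e^{-K_i-\ell}.$$

These $K_i$ are distinct positive integers, so the panel fails to meet $r$ with probability at most $\delta$. Since the learner solves $r$, we get $\mathbb P_1(F)\le2\delta$. This contradicts (10).

Thus $P(t,r)\ge\eta n\ell$ for every admissible solved profile. Merging $1/\eta$ copies of $t$ proves the theorem. □

**Corollary.** *Let $\mathcal R$ be any family of admissible profiles. For the $N$-point problem, the least cost at which one learner solves all of $\mathcal R$ is*

$$\Theta\big(\inf\{\|t\|:t\text{ covers every }r\in\mathcal R\}\big).$$

Theorem 2 with $N=1$, and so with $\Lambda=\ell$, also applies to any class containing two hypotheses at distance more than $2\epsilon$. A learner for that class solves the one-point problem. Forward its queries where the two hypotheses disagree, answer the others without noise, and report the hypothesis nearer to its output.

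## 5 Aggregation over Noise Profiles

The remaining questions are now deterministic. We first consider one profile.

**Theorem 3.** *Every profile $r$ is covered by a schedule of price at most $4\Gamma(r)$, and by none of price below $\Gamma(r)/5$. Hence $r$ can always be solved at cost $O(\Gamma(r))$. If $r$ is admissible, cost $\Omega(\Gamma(r))$ is necessary for the $N$-point problem.*

*Proof.* Write $R_k=r_1+\dots+r_k$, and let $k$ attain the minimum in (1).

If $k\ge\ell$, take $\lceil n\ell/k\rceil$ entries equal to $1/r_k$. They cover $r$, at price at most $(\Lambda+4n\ell/k)/r_k$.

If $k<\ell$, take $t_m=\min\{1/r_k,A/m\}$ with $A=n\ell/R_k+1/r_k$. The pair count is at least $\sum_{j\le k}\lfloor Ar_j\rfloor\ge AR_k-k\ge n\ell$. The price is at most $(\Lambda+n+1)/r_k+n\ell/R_k$. In both cases the price is at most $4\Gamma(r)$.

Conversely, let $t$ cover $r$ at price $B$, and put $d_k=\#\{m:t_mr_k\ge1\}\le Br_k$. Whenever $d_k\ge1$, we have $\Lambda/r_k\le\Lambda t_1\le B$.

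Suppose that the indices with $d_k>n$ account for at least $n\ell/2$ pairs, and let $k$ be the last of them. Then $n/r_k\le B$ and $BR_k\ge n\ell/2$. So $\Gamma(r)\le4B$.

Otherwise, at least $n\ell/2$ pairs have $m\le n$. Since $\sum_{m\le n}t_m\le B$, some $t_m$ forms $k\ge1$ pairs with $t_m/k\le2B/(n\ell)$. For this $k$ we have $1/r_k\le t_m$, and hence

$$\frac{n\ell}{R_k}\le\frac{n\ell}{kr_k}\le2B.$$

So $\Gamma(r)\le5B$. The claims about cost follow from Theorems 1 and 2. □

Two examples with unit costs illustrate the formula.

*Between the thread and the pool.* Let $\sqrt n$ oracles have bias $1/2$ and the rest have bias $1/n$. Both branches of the aggregated bound in [Yang & Carbonell, 2009, Theorem 3] are then $\Omega(n\Lambda)$. Taking $k=\sqrt n$ in (1) gives $\Gamma(r)\le4\Lambda+8\sqrt n\,\ell$. The ratio is $\Omega(\sqrt n)$ for $N=1$, and $\Omega(n)$ for $N\ge\sqrt n$.

*Rates do not add.* Let $N=1$, $\delta=1/8$ and $r_k=1/(4k)$. Then $\Gamma(r)=\Theta(n)$, just as if only the best oracle were informative. Yet $n\ell/\sum_kr_k=\Theta(n/\ln n)$. Here the other oracles hold almost all of the total rate, and no learner gains more than a constant factor from them.

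We now consider a learner that does not know the profile. Write $J=\ln(e+n/\Lambda)$, and let $c_{\min}$ and $c_{\max}$ be the extreme costs.

**Theorem 4.**

*(a) For every $B>0$, one learner solves all profiles with $\Gamma(r)\le B$ at cost $O(BJ)$.*

*(b) Let $B\ge12(n\ell+\Lambda)c_{\max}$. For the $N$-point problem, any learner that solves all admissible profiles with $\Gamma(r)\le B$ needs cost $\Omega(BJ)$.*

*(c) One learner, given no budget and no information about the rates, solves every profile $r$ that some panel meets at cost*

$$
O\Big(\Gamma(r)\Big[J+\frac1\Lambda\ln\ln\frac{8\Gamma(r)}{c_{\min}}\Big]\Big).
$$

*Proof.* (a) By (2), every schedule of price at most $4B$ is entrywise at most

$$t^B_m=\frac{4B}{\max\{m,\Lambda\}}.$$

By Theorem 3, $t^B$ therefore covers all the profiles in question. Its price is $O(BJ)$, and Theorem 1 applies.

(b) By Theorem 2, it suffices to show that any $t$ covering these profiles has price $\Omega(BJ)$. The profile with all entries $3\Lambda/B$ is admissible and has $\Gamma\le B$. Covering it forces $\Lambda t_1\ge B/3$.

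Next, for an integer $m$ with $\Lambda\le m\le n$, let $k=\lfloor n\ell/m\rfloor$. Then $n\ell/(2m)\le k\le n\ell/\Lambda\le n$. Consider the profile with $k$ entries $3n\ell/(kB)$ and all others zero. It is admissible, and each of the three terms of (1) at index $k$ is at most $B/3$.

Covering this profile requires at least $n\ell/k\ge m$ entries of size at least $kB/(3n\ell)$. Hence $t_m\ge B/(6m)$, and

$$
\|t\|\ge\frac B3+\frac B6\sum_{\Lambda\le m\le n}\frac1m=\Omega(BJ).
$$

(c) Work in phases $g=1,2,\dots$, with $B_g=2^gc_{\min}$. Phase $g$ runs ST4 with a fresh ordering and with $t^{B_g}$ merged with itself. When a phase aborts, the next one takes over the pending request of **A** and resets all counters. For that request only, it uses the threshold $L+\lceil2\log_2g\rceil$.

As in Theorem 1, the probability of ever returning a wrong label is at most

$$N2^{-L}+\sum_{g\ge2}2^{-L}g^{-2}\le\delta/4.$$

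In phase $g$, the right side of (4) grows by $4\lceil2\log_2g\rceil$, and $\tau_1=O(B_g/\Lambda)$. The phase therefore costs $O(B_g[J+(\ln g)/\Lambda])$.

Since $r_1\le1/c_{\min}$, we have $\Gamma(r)\ge2c_{\min}$. So the first phase with $B_g\ge\Gamma(r)$ has $B_g\le2\Gamma(r)$. It aborts with probability at most $\delta/4$. Summing the costs up to that phase, and adding the failure probability of **A**, proves the claim. □

The iterated logarithm in (c) is of the kind familiar from testing one coin of unknown bias [Farrell, 1964]. We do not claim a matching lower bound for that term. It is absorbed whenever $\ln\ln(8\Gamma(r)/c_{\min})=O(\Lambda J)$.

## 6 Future Directions

Theorem 2 is tight for bounds that depend on the class only through $N$. For particular classes, such as thresholds, a learner can revisit earlier decisions and pay less than $N\ln(N/\delta)$. Our lower bound uses the structure of the class mainly in Step 1. It would be interesting to find a class-specific replacement for $\Lambda$ that gives matching upper and lower bounds for every class.

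A profile says nothing about which oracle has which rate, and admissibility keeps the costs from revealing this. We leave open the optimal cost when there is such side information, or when some oracles are known to be almost noiseless. We have also made no attempt to optimize constants, and the one in Theorem 2 is very large.
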